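# Exact Inference for the Global Signal Significance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a search for a signal of unknown strength, location and shape over a known background. Analytic corrections for the look elsewhere effect are asymptotic, and direct simulation is costly at discovery thresholds. We construct a statistic whose null distribution is known exactly. Artificial signal events are added to the observed data one at a time, and the reciprocals of the integrated likelihood ratio are summed with exponential weights. Without signal, the sum is a standard exponential variable for every sample size and every signal family, with no smoothness or dimension restriction. Its mean given the data is a nonrandom valid global $p$-value, exact to within one event, and it has closed-form upper bounds that need no simulation. In regular large-sample searches both statistics are asymptotically equal to the Gross–Vitells formula, including its constant. We then use them to prove that the tail of the ordinary likelihood ratio scan is at most of the Gross–Vitells order, uniformly in sample size, search range and threshold. For a narrow Gaussian peak on a flat background, the worst factor by which that formula understates the $p$-value at high thresholds lies between $2\sqrt\pi/e\approx1.30$ and $\sqrt2$.

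## 1 Introduction

A resonance search fits a family of possible signals to the data and reports the largest excess. The significance of that excess must allow for all the places where the background could have produced one. This is the *look elsewhere effect* (LEE); see [1] for a recent review.

We take the data $\eta$, a finite collection of events in a region of Euclidean space, to be a Poisson process with intensity

$$n\,b(x)+\mu\,s_\theta(x),\qquad \mu\ge0,\quad\theta\in\Theta. \tag{1}$$

Here $b>0$ and $s_\theta$ are known probability densities, $s_\theta(x)$ is jointly measurable, and $n>0$ is the expected background count. Fixed sample sizes are treated in section 3.3. We test $\mathcal H_0:\mu=0$ against $\mathcal H_1:\mu>0$, and write $P_0$ and $\mathbb E_0$ for probability and expectation under $\mathcal H_0$. With $w_\theta=s_\theta/(nb)$, the likelihood ratio (LR) and the scan statistic are

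$$L(\mu,\theta;\eta)=e^{-\mu}\prod_{x\in\eta}\bigl(1+\mu w_\theta(x)\bigr),\qquad \ell=\log L,\qquad M=\sup_{\mu,\theta}\ell .$$

The largest local significance is $\sqrt{2M}$.

The standard treatment replaces the local significance by its limiting Gaussian field [2–5]. For a smooth family with $d$ parameters, the leading term of the resulting approximation to $P_0(M\ge t)$ is

$$G(t)=\frac{\mathcal V\,(2t)^{(d-1)/2}e^{-t}}{(2\pi)^{(d+1)/2}},\qquad \mathcal V=\int_\Theta J_0(\theta)\,d\theta. \tag{2}$$

Here $J_0^2$ is the determinant of the covariance of $\nabla_\theta\log s_\theta(x)$ under the density proportional to $s_\theta^2/b$. We call (2) the Gross–Vitells formula.

Volobouev and Trindade [6] asked how far this theory can be trusted at $5\sigma$ with a finite sample. They derived Edgeworth expansions at a single $\theta$, observed that the corrections are unbounded for narrow signals, and suggested, without proof, a conservative adjustment of the global significance. The underlying problem is to find a global $p$-value that is guaranteed at the actual sample size, is as small as (2) when (2) applies, and does not require simulating rare events.

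Existing methods meet these requirements in part.

- Tilted approximations improve on the Gaussian theory [7–9], but remain asymptotic.
- Bayer and Seljak [10] and Robnik and Seljak [11] convert a Bayes factor into an approximate global $p$-value by Laplace's method. Their work is the closest to ours in spirit.
- Importance sampling and nested sampling reduce the cost of simulation [12, 13], and importance sampling can be made conservative [14]. These methods still rely on an ensemble of pseudo-experiments.
- Markov's inequality for a Bayes factor is valid at every sample size [15], but loses a factor that grows with the significance.
- For a single $\theta$ and a fixed sample size, the bound $P_0(M\ge t)\le e^{-t}$ [16] and the validity of Gaffke's test [17, 18] were proved recently. These results do not address the LEE.

We give a solution for model (1). It is an exact pivot (Theorem 1) with nonrandom and closed-form versions (Theorems 2 and 3), and it reduces to (2) in the classical regime (Theorem 4). It also controls the LR scan itself, down to signals made of a single event (Theorems 5 and 6).

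Several ingredients have precedents. Besag and Clifford [19] obtained exact tests from Markov chains started at the data. Their chains preserve the null distribution, whereas ours moves away from it. Siegmund and Yakir [20] used mixtures of likelihood ratios to study scan statistics. The integrated likelihood ratio below is a sum of elementary symmetric polynomials, which are also the tool of [16]. The exponential law is of the kind familiar for lifetimes under a quasi-stationary distribution [21]. To our knowledge, the pivot and its consequences are new.

Section 2 defines the injection procedure, and section 3 derives the $p$-values. Section 4 compares them with (2), and section 5 treats the Gaussian peak studied in [6]. A discussion follows. The longer calculations are in the appendices.

## 2 Signal Injection Techniques

Before seeing the data, fix a probability measure $\nu$ on $\Theta$. It distributes the sensitivity of the search over the signals, and validity does not depend on how it is chosen. Define

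$$\Lambda_\theta(\eta)=\int_0^\infty L(\mu,\theta;\eta)\,d\mu,\qquad \Lambda(\eta)=\int\Lambda_\theta(\eta)\,\nu(d\theta),\qquad c(\eta,x)=\int\Lambda_\theta(\eta)s_\theta(x)\,\nu(d\theta).$$

Thus $\Lambda\ge1$ is a Bayes factor with a flat prior on the expected number of signal events, and $\int c(\eta,x)\,dx=\Lambda(\eta)$. Our only assumption is that $\Lambda$ is finite. This holds, for example, if $\sup_\theta s_\theta(x)<\infty$ for each $x$.

We write $\eta+x$ for $\eta$ with the event $x$ added, and $|\eta|$ for the number of events. The *injection chain* starts at the observed data $\eta_0=\eta$ and repeats two steps:

1. Draw $\theta$ from the posterior $\Lambda_\theta(\eta_k)\,\nu(d\theta)/\Lambda(\eta_k)$.
2. Draw $X_{k+1}$ from $s_\theta$ and set $\eta_{k+1}=\eta_k+X_{k+1}$.

Its transition operator is

$$Qh(\eta)=\frac1{\Lambda(\eta)}\int c(\eta,x)\,h(\eta+x)\,dx .$$

The following lemma says that $\Lambda$ is the occupation density of this chain under $\mathcal H_0$.

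**Lemma 1.** *For every measurable $h\ge0$,*

$$\sum_{k\ge0}\mathbb E_0\,h(\eta_k)=\mathbb E_0[\Lambda(\eta)h(\eta)].$$

*Proof.* We have $\partial_\mu L(\mu,\theta;\eta)=-L(\mu,\theta;\eta)+\sum_{x\in\eta}w_\theta(x)L(\mu,\theta;\eta-x)$. Since $L$ equals 1 at $\mu=0$ and vanishes at infinity, integration gives

$$\Lambda_\theta(\eta)=1+\sum_{x\in\eta}w_\theta(x)\Lambda_\theta(\eta-x). \tag{3}$$

Mecke's formula [22, Theorem 4.1] states that, for $F\ge0$,

$$\mathbb E_0\sum_{x\in\eta}F(x,\eta-x)=\int\mathbb E_0F(x,\eta)\,nb(x)\,dx .$$

Multiply (3) by $h(\eta)$, integrate over $\nu$, and apply this formula. The result is

$$\mathbb E_0[\Lambda h]=\mathbb E_0h+\mathbb E_0[\Lambda\,Qh]. \tag{4}$$

If $h$ vanishes for $|\eta|\ge j$, then $Q^jh=0$, and $j$ iterations of (4) prove the claim. Monotone convergence gives the general case. ∎

## 3 Exact and Conservative $p$-Values

### 3.1 Strategy 1: an exact pivot

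Let $E_0,E_1,\dots$ be independent standard exponential variables, independent of the data and the chain. Set

$$\tau=\sum_{k\ge0}\frac{E_k}{\Lambda(\eta_k)}. \tag{5}$$

Equivalently, $\tau$ is the explosion time of the process that adds events to the data at rate $c(\eta,x)$. A strong excess makes it explode quickly.

**Theorem 1.** *For every $n$, $b$, signal family and $\nu$,*

$$P_0(\tau\le z)=1-e^{-z},\qquad z\ge0.$$

*Hence $1-e^{-\tau}$ is an exactly uniform global $p$-value.*

*Proof.* Lemma 1 with $h=1/\Lambda$ gives $\mathbb E_0\tau=1$. Therefore the tails $\tau_k=\sum_{j\ge k}E_j/\Lambda(\eta_j)$ tend to zero, almost surely and in mean.

An exponential variable $Y$ of rate $\lambda$ satisfies $\mathbb E\min(a,Y)=P(Y\le a)/\lambda$ for $a\ge0$. Apply this to $Y=E_k/\Lambda(\eta_k)$ and $a=(z-\tau_{k+1})_+$, conditionally on the chain and all the other $E_j$. With $F_z(\eta)=P(\tau\le z\mid\eta_0=\eta)$, the Markov property then gives

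$$\mathbb E_0[\min(z,\tau_k)-\min(z,\tau_{k+1})]=\mathbb E_0\frac{\mathbf 1\{\tau_k\le z\}}{\Lambda(\eta_k)}=\mathbb E_0\frac{F_z(\eta_k)}{\Lambda(\eta_k)}.$$

Sum over $k$ and use Lemma 1 again. This gives $\mathbb E_0\min(z,\tau)=\mathbb E_0F_z=P_0(\tau\le z)$. So the distribution function $F$ of $\tau$ satisfies $F(z)=\int_0^z(1-F)$, whose only solution is $1-e^{-z}$. ∎

### 3.2 Strategy 2: nonrandom $p$-values

The randomization is removed by averaging. Define

$$\bar\tau(\eta)=\mathbb E[\tau\mid\eta_0=\eta],\qquad \bar\tau^-(\eta)=\operatorname*{ess\,inf}_x\bar\tau(\eta+x).$$

Averaging $p$-values can cost a factor of two in general. Here it costs nothing.

**Theorem 2.** *Adding an event never increases $\bar\tau$. For $0<q\le1$,*

$$P_0(\bar\tau\le q)\le q,\qquad P_0(\bar\tau^-<q)\ge q-q^2/2 .$$

The first inequality says that $\bar\tau$ is a valid global $p$-value. The second says that, up to $q^2/2$, its conservatism amounts to at most one event.

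*Proof.* We have $\bar\tau=1/\Lambda+Q\bar\tau$. Put $\psi=\min(\bar\tau,q)$ and $h=\psi-Q\psi$. Since $Q\psi\le\min(Q\bar\tau,q)$, we have $h\ge0$ everywhere and $h\ge1/\Lambda$ on $\{\bar\tau\le q\}$. Also $\mathbb E_0\psi(\eta_k)\le\mathbb E_0\tau_k\to0$. The sum in Lemma 1 therefore telescopes:

$$P_0(\bar\tau\le q)\le\mathbb E_0[\Lambda h]=\mathbb E_0\psi\le q. \tag{6}$$

For monotonicity, let $K(\eta)$ be the conditional mean of the sum (5) restricted to $|\eta_k|\le m$. We show $K(\eta+y)\le K(\eta)$ by downward induction on $|\eta|$. For $|\eta|\ge m$ the left side is zero. For $|\eta|<m$, the induction hypothesis and $c(\eta,x)\le c(\eta+y,x)$ give

$$\begin{aligned}\int c(\eta,x)[K(\eta+y)-K(\eta+x+y)]\,dx&\le\int c(\eta+y,x)[K(\eta+y)-K(\eta+x+y)]\,dx=1\\&=\int c(\eta,x)[K(\eta)-K(\eta+x)]\,dx\\&\le\int c(\eta,x)[K(\eta)-K(\eta+x+y)]\,dx.\end{aligned}$$

Hence $K(\eta+y)\le K(\eta)$. Now let $m\to\infty$.

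By monotonicity, $h=0$ on $\{\bar\tau^-\ge q\}$, and $h\le\bar\tau-Q\bar\tau=1/\Lambda$ almost surely. Thus (6) gives

$$P_0(\bar\tau^-<q)\ge\mathbb E_0\psi=\int_0^qP_0(\bar\tau>a)\,da\ge q-q^2/2.\qquad∎$$

Every upper bound on $\bar\tau$ is also a valid $p$-value. The next theorem supplies bounds that involve only the observed likelihood. It holds for each data set separately, so $f$ and $g$ may be chosen after looking at the data.

**Theorem 3.** *Fix $\eta$. Let $f,g$ be finite nonnegative functions such that*

$$c(\eta+\zeta,x)\ge g(x)\prod_{y\in\zeta}(1+f(y)) \tag{7}$$

*for all $x$ and all finite collections $\zeta$. Then*

$$\bar\tau(\eta)\le V:=\left[\int\frac{g(x)f(x)}{1+f(x)}\,dx\right]^{-1}.$$

*Moreover, $P(\tau>(1+\varepsilon)V\mid\eta)\le\|f\|_\infty/\varepsilon^2$ for every $\varepsilon>0$.*

*Proof.* Assume $V<\infty$. Put $V_k=V/\prod_{j\le k}(1+f(X_j))$ and $\Delta_k=V_k-V_{k+1}$, so that $\sum\Delta_k\le V$. By (7), the mean of $\Delta_k$ given $\eta_0,\dots,\eta_k$ is

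$$a_k=\frac{V_k}{\Lambda(\eta_k)}\int c(\eta_k,x)\frac{f(x)}{1+f(x)}\,dx\ge\frac1{\Lambda(\eta_k)}.$$

Summing expectations proves the first claim.

Next, $\tau\le V+\sum_k(E_ka_k-\Delta_k)$. The summands are martingale differences with variances $\mathbb E\Delta_k^2\le V\|f\|_\infty\mathbb E\Delta_k$. Their total variance is at most $V^2\|f\|_\infty$, and Chebyshev's inequality finishes the proof. ∎

We give two ways to satisfy (7). First, for any set $A$ of parameters $(\mu,\theta)$, restricting the integral that defines $c$ to $A$ shows that we may take

$$g(x)=\iint_AL(\mu,\theta;\eta)\,s_\theta(x)\,d\mu\,\nu(d\theta),\qquad f(x)\le\inf_A\mu w_\theta(x). \tag{8}$$

Second, let $m_\theta=\Lambda_\theta^{-1}\int\mu L\,d\mu$ be the posterior mean strength. Increasing functions of $\mu$ are positively correlated, so

$$\Lambda_\theta(\eta+\zeta)\ge\Lambda_\theta(\eta)\prod_{y\in\zeta}(1+m_\theta w_\theta(y)).$$

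Let $\rho$ be a probability measure with density $\rho'$ relative to $\nu$. Whenever the following integrals exist, Jensen's inequality gives (7) with

$$\log g(x)=\int\log\frac{\Lambda_\theta(\eta)s_\theta(x)}{\rho'(\theta)}\,\rho(d\theta),\qquad\log(1+f(x))=\int\log(1+m_\theta w_\theta(x))\,\rho(d\theta).$$

For a single signal $s$, this yields a local $p$-value that is valid for all $n$, $s$ and $b$:

$$V=\left[\int_0^\infty\mu L(\mu)\,d\mu\;\int\frac{s^2}{nb+ms}\,dx\right]^{-1}.$$

### 3.3 Fixed sample sizes and Gaussian fields

Let $x_1,\dots,x_N$ be independent, with densities $(1-\alpha)b_i+\alpha s_{\theta,i}$ for $0\le\alpha\le1$, relative to any reference measures. Without the index $i$, this is the mixture model of [6]. Put $W_{\theta,i}=s_{\theta,i}(x_i)/b_i(x_i)$ and

$$L(\alpha,\theta)=\prod_i(1-\alpha+\alpha W_{\theta,i}),\qquad\Lambda_{\theta,i}=\int_0^1\prod_{j\ne i}(1-\alpha+\alpha W_{\theta,j})\,d\alpha.$$

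Integrating the derivatives of $\alpha L$ and $(1-\alpha)L$ gives

$$(N+1)\int_0^1L\,d\alpha=L(1,\theta)+\sum_i\Lambda_{\theta,i}=1+\sum_iW_{\theta,i}\Lambda_{\theta,i}. \tag{9}$$

Let $\Lambda$, assumed finite, be the $\nu$-integral of (9). At each step, choose $(\theta,i)$ with probability $\Lambda_{\theta,i}\,\nu(d\theta)/\Lambda$ and redraw $x_i$ from $s_{\theta,i}$. With the remaining probability, stop. Define $\tau$ by (5), summing over the steps of this chain.

**Proposition 1.** *If $\alpha=0$, then $\tau$ is standard exponential.*

*Proof.* Since $\Lambda_{\theta,i}$ does not involve $x_i$, the last expression in (9) gives (4) for the new, substochastic operator $Q$. Also $\mathbb E_0\Lambda=N+1<\infty$.

For $u>0$, let $h=1-\mathbb E[e^{-u\tau}\mid x_1,\dots,x_N]$. Conditioning on the first step gives $1-h=\Lambda(1-Qh)/(\Lambda+u)$, that is, $u(1-h)=\Lambda(h-Qh)$. By (4), $u(1-\mathbb E_0h)=\mathbb E_0h$. Hence $\mathbb E_0e^{-u\tau}=1/(1+u)$. ∎

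This gives exact tests in two problems with an unknown background. An unknown normalization is removed by conditioning on $N$. An entirely unknown shape is removed by a background-only control sample with known relative exposure. Indeed, given the pooled event positions, the sample labels are then independent Bernoulli variables with known null probabilities.

For Gaussian data the chain becomes a deterministic flow. Any finite family of correlated standard Gaussian statistics can be written as $\langle e_j,Y\rangle$, with unit vectors $e_j$ and $Y$ standard normal in $\mathbb R^m$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $\nu_j\ge0$ sum to one.

**Proposition 2.** *The solution of*

$$\dot y=\mathbf a(y):=\sum_j\nu_j\frac{\Phi(\langle e_j,y\rangle)}{\phi(\langle e_j,y\rangle)}\,e_j,\qquad y(0)=Y,$$

*has a standard exponential blow-up time, whatever the correlations.*

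*Proof.* The increasing function $\psi=\Phi/\phi$ satisfies $\psi'(r)-r\psi(r)=1$. Hence $\operatorname{div}(\phi_m\mathbf a)=\phi_m$, where $\phi_m$ is the density of $Y$. Monotonicity of $\psi$ gives $\langle y,\mathbf a(y)-\mathbf a(0)\rangle\ge0$, so the backward flow exists for all time. At time $z$ it maps $\mathbb R^m$ diffeomorphically onto the set of points whose blow-up time exceeds $z$. By Liouville's formula it multiplies Gaussian measure by $e^{-z}$. ∎

## 4 Comparison with the Gross–Vitells Formula

A uniform random number is also an exact $p$-value, so Theorem 1 is useful only if $\tau$ is small when a signal is present. To study this, we return to model (1) and assume smoothness.

Let $\Theta\subset\mathbb R^d$, $d\ge1$, be a closed box with sides at least 1 and volume $|\Theta|$. One should think of $\theta$ as measured in units of the signal width. Distances are in the maximum norm. Suppose that $s_\theta>0$ is defined, and three times continuously differentiable in $\theta$, on the box $\Theta^+$ of points within distance 1 of $\Theta$.

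**Condition S$(a,B)$.** For each $\theta\in\Theta$, a function $H_\theta(x)\ge1$ bounds the absolute values of all $\theta'$-derivatives of $\log s_{\theta'}(x)$ of orders 1 to 3 on $|\theta'-\theta|\le1$. For constants $a,B>0$ and all $\mu>0$,

$$\int e^{aH_\theta}\frac{s_\theta^2}{nb+\mu s_\theta}\,dx\le B\int\frac{s_\theta^2}{nb+\mu s_\theta}\,dx. \tag{10}$$

Since $\mu$ is arbitrary, the condition does not depend on $n$. If the logarithmic derivatives are bounded, as for a Breit–Wigner peak, it holds for every background. Section 5 verifies it for Gaussian peaks.

**Theorem 4.** *Fix $b$ and a family satisfying Condition S with constant $H$, with $s_\theta/b$ uniformly bounded and $J_0>0$. Take $\nu(d\theta)=J_0(\theta)\,d\theta/\mathcal V$ on $\Theta$. Let $\theta_0$ be an interior point such that $s_\theta\ne s_{\theta_0}$ as densities for $\theta\ne\theta_0$. Suppose the data follow (1) at $(\mu_n,\theta_0)$, where $\mu_n/\sqrt n\to\infty$ and $\mu_n/n\to0$. Then, in probability,*

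$$\tau/G(M)\to1,\qquad\bar\tau/G(M)\to1.$$

*The same holds for the bound $V$ given by (8), with $A$ a slowly shrinking cube in $(\log\mu,\theta)$ around the best fit.*

This is the regime for which (2) was designed: high significance and a small signal-to-background ratio. In it the randomness of $\tau$ disappears, and finite-sample validity costs not even a constant factor.

Outside this regime, Theorems 2 and 3 still control the LR scan.

**Theorem 5.** *Under Condition S$(a,B)$, there is a constant $C$, depending only on $d$, $a$ and $B$, such that for every $n>0$ and $t\ge1$,*

$$P_0(M\ge t)\le C\,|\Theta|\,t^{(d-1)/2}e^{-t}.$$

The exponent and the power of $t$ are those of (2). When $J_0$ is bounded below, the right side is at most a constant multiple of $G(t)$. No relation between $n$, $t$ and $|\Theta|$ is required, so the theorem covers searches in which the field is far from Gaussian. Both theorems are proved in Appendices A–C.

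## 5 An Illustrative Example

Take the densities used in [6]: $b=1$ on $[0,1]$, and a truncated Gaussian signal

$$s_\theta(x)\propto e^{-z^2/2},\qquad z=x/\sigma-\theta,\qquad\Theta=[0,1/\sigma],\quad\sigma\le1.$$

The first $\theta$-derivative of $\log s_\theta$ is $z$ minus its mean. The next two are the negatives of the second and third cumulants of $z$. These cumulants and the mean are bounded uniformly in $\sigma$ and $\theta\in\Theta^+$, so we may take $H_\theta=C(1+|z|)$.

The factor $s_\theta/(n+\mu s_\theta)$ decreases with $|z|$, so under $s_\theta$ it is negatively correlated with $e^{H_\theta}$. Hence (10) holds with $a=1$ and $B=\sup_{\sigma,\theta}\int e^{H_\theta}s_\theta<\infty$. The constant in Theorem 5 is therefore absolute.

As $\sigma\to0$ we have $\mathcal V\sim1/(\sqrt2\,\sigma)$, and (2) becomes

$$G_\sigma(t)=\frac{e^{-t}}{2\sqrt2\,\pi\sigma}.$$

The *local* Gaussian approximation can fail by an unbounded factor in this model. Let $t=r^2/2$ and $n\sigma=e^{-t-3/2}/\sqrt{2\pi}$. For $\theta$ away from the edges, one event with $|z|\le1$ gives $\ell(1,\theta)\ge t$. As $r\to\infty$, such an event has probability asymptotic to $2e^{-3/2}\phi(r)$. This exceeds $1-\Phi(r)$ by a factor of order $r$.

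The *global* approximation behaves much better.

**Theorem 6.** *In this model,*

$$\frac{2\sqrt\pi}{e}\le\limsup_{t\to\infty,\ \sigma\to0}\ \sup_{n>0}\frac{P_0(M\ge t)}{G_\sigma(t)}\le\sqrt2 .$$

The two limits may be taken at any relative rate. For scale, a factor $\sqrt2$ changes a significance of five standard deviations by about $0.07$. The proof is in Appendix D.

## 6 Discussion

For a known background, a global significance can be stated exactly without simulating the null hypothesis. The procedure is as follows:

- Fix $\nu$. In a regular search, take it proportional to $J_0$.
- Inject events into the observed data and report $1-e^{-\tau}$.
- If a nonrandom answer is required, report $\bar\tau$ or a bound from Theorem 3.

In the regime of Theorem 4, the $k$-th term of (5) decays like $\exp(-2kM/\mu_n)$. The number of injected events that matter is therefore a small multiple of the signal yield divided by the squared local significance.

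The construction agrees with familiar answers in simple cases. For a counting experiment with Poisson probabilities $p_k$ and distribution function $F_k$, we have $\Lambda=F_k/p_k$ at count $k$. Thus $\bar\tau=\sum_{j\ge k}p_j/F_j$, which is within a factor $1/F_k$ of the Poisson tail. For finitely many channels with disjoint supports and weights $\nu_j$, the continuous-time injection processes are independent. Then $\tau=\min_j\tau^{(j)}/\nu_j$, which is the weighted Šidák correction.

Some limitations remain. Theorems 2–6 are proved for Poisson sampling with a known background. Proposition 1 gives exactness for two kinds of unknown background, but we have not analyzed its power, and we do not treat a general fitted background shape. The constant in Theorem 5 is not evaluated, and Theorem 6 determines the worst-case factor only to within 9%.

## Appendix A: Local Behavior of the Log-Likelihood Function

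Assume Condition S. Put $D=d+1$, $p=4D+8$ and $\delta=\min\{1/2,\,a/(12pD)\}$. In Appendices A and B, constants depend only on $d,a,B$. We use the coordinates $\xi=(\log\mu,\theta)$ and define

$$\lambda_\xi=\mu s_\theta,\qquad y_\xi=\frac{\lambda_\xi}{nb+\lambda_\xi},\qquad u_\xi=\nabla\log\lambda_\xi,$$

$$v(\xi)=\int\lambda_\xi y_\xi,\qquad I(\xi)=\int\lambda_\xi y_\xi\,u_\xi u_\xi^{T},\qquad J(\xi)=\det\bigl(I(\xi)/v(\xi)\bigr)^{1/2}.$$

The matrix $I$ is the Fisher information. The quantity $J^2$ is the determinant of the covariance of $\nabla_\theta\log s_\theta$ under the density $\lambda_\xi y_\xi/v$.

Fix $\xi\in\mathbb R\times\Theta$, and write $v=v(\xi)$ and $H=H_\theta$. Let $P_\xi$ be the law of the data at $\xi$; its intensity is $\lambda_\xi/y_\xi$. Norms $\|\cdot\|_k$ refer to this law. By (10),

$$\int H^je^{kD\delta H}\lambda_\xi y_\xi\le Cv,\qquad0\le j,k\le6p. \tag{11}$$

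Let $|\xi'-\xi|\le\varepsilon\le\delta$. Both $\lambda_{\xi'}/\lambda_\xi$ and $y_{\xi'}/y_\xi$ lie between $e^{-D\varepsilon H}$ and $e^{D\varepsilon H}$, and $|u_{\xi'}-u_\xi|\le D\varepsilon H$. It follows from (11) that $I(\xi)=O(v)$ and $I(\xi')=I(\xi)+O(\varepsilon v)$. Also $v/C\le v(\xi')\le Cv$, where the lower bound uses Jensen's inequality.

Write $\ell(\xi')=\sum_{x\in\eta}F_{\xi'}(x)-\mu'$, with $F_{\xi'}=\log(1+\lambda_{\xi'}/nb)$. Each derivative $\partial F_{\xi'}$ of order 1 to 3 is bounded by $Cy_\xi H^3e^{D\delta H}$. For $2\le k\le2p$, the $k$-th cumulant of $\partial\ell(\xi')$ is therefore $\int(\partial F_{\xi'})^k\lambda_\xi/y_\xi=O(v)$. Expressing moments through cumulants gives

$$\|\partial\ell(\xi')-\mathbb E_\xi\partial\ell(\xi')\|_{2p}\le C\bigl(v^{1/2}+v^{1/(2p)}\bigr). \tag{12}$$

Letting $\mu\to\infty$ in (10) gives $\int e^{aH}s_\theta\le B$. This justifies differentiating $\int\lambda_{\xi'}=\mu'$ under the integral sign. Consequently,

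$$\begin{aligned}\mathbb E_\xi\nabla\ell(\xi')&=\int\nabla F_{\xi'}\,(\lambda_\xi-\lambda_{\xi'})=O(\varepsilon v),\\ \mathbb E_\xi\nabla^2\ell(\xi')&=-I(\xi')+\int\nabla^2F_{\xi'}\,(\lambda_\xi-\lambda_{\xi'})=-I(\xi)+O(\varepsilon v).\end{aligned} \tag{13}$$

We also use Morrey's inequality. Since $p>D$, the $p$-th power of the oscillation of a $C^1$ function $\Psi$ on a cube of radius $\varepsilon$ is at most $C$ times the average of $\varepsilon^p|\nabla\Psi|^p$ over the cube. Define

$$U_\xi=\sup_{|\xi'-\xi|\le\delta}\bigl|\nabla^2\ell(\xi')-\mathbb E_\xi\nabla^2\ell(\xi')\bigr|,\qquad Y_\xi=\sup_{|\xi'-\xi|\le\delta\min(1,v^{-1/2})}\left|\frac{L(\xi')}{L(\xi)}-1\right|.$$

**Lemma 2.**

1. *If $v\ge1$, then $\|U_\xi\|_p\le C\sqrt v$.*
2. *$\|Y_\xi\|_p\le C\min(1,v^{1/(2p)})$.*
3. *$P_\xi(\ell(\xi)<v/8)\le e^{-v/16}$, and $\mathbb E_0|L(\xi)-1|\le2\min(1,\sqrt v)$.*

*Proof.* Part 1 follows from (12) and Morrey's inequality.

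For part 2, take $\varepsilon=\delta\min(1,v^{-1/2})$ and put $z=y_\xi(\lambda_{\xi'}/\lambda_\xi-1)$. The Poisson exponential formula and (11) give

$$\mathbb E_\xi\left(\frac{L(\xi')}{L(\xi)}\right)^{2p}=\exp\int\bigl[(1+z)^{2p}-1-2pz\bigr]\frac{\lambda_\xi}{y_\xi}\le e^{C\varepsilon^2v}\le C.$$

By (12) and (13), $\varepsilon\|\nabla\ell(\xi')\|_{2p}\le C\min(1,v^{1/(2p)})$. Now use $\nabla L=L\nabla\ell$, the Cauchy–Schwarz inequality and Morrey's inequality.

For part 3, put

$$\gamma=\mathbb E_\xi e^{-\ell(\xi)/2}=\mathbb E_0\sqrt{L(\xi)}=\exp\Bigl\{-\tfrac12\int\bigl(\sqrt{nb+\lambda_\xi}-\sqrt{nb}\bigr)^2\Bigr\}.$$

The integrand lies between $\lambda_\xi y_\xi/4$ and $\lambda_\xi y_\xi$, so $e^{-v/2}\le\gamma\le e^{-v/8}$. Markov's inequality gives the first claim. Cauchy–Schwarz gives $\mathbb E_0|L(\xi)-1|\le2\sqrt{1-\gamma^2}$, and hence the second. ∎

When $M>0$, the maximum is attained at some $\hat\xi=(\log\hat\mu,\hat\theta)$. The next lemma is deterministic.

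**Lemma 3.** *There is $\varepsilon_0\in(0,\delta/2]$ with the following property. Suppose that $v^{-1/4}\le\varepsilon\le\varepsilon_0$, $|\hat\xi-\xi|\le\varepsilon$ and $U_\xi\le\varepsilon v$. Suppose also that $\nu$ has density at least $\varpi$ within distance $\varepsilon$ of $\hat\theta$. In (8), take $A$ to be the cube of radius $\varepsilon$ around $\hat\xi$, and $f=e^{-2D\varepsilon H}\lambda_\xi/(nb)$. Then*

$$\bar\tau\le V\le\frac{J(\xi)+C\sqrt\varepsilon}{(2\pi)^{D/2}\,\varpi}\;v^{(d-1)/2}e^{-M}.$$

*Proof.* By (13), on $A$ we have $-\nabla^2\ell\le\Gamma:=I(\xi)+C_1\varepsilon v\,\mathrm{Id}$, for a constant $C_1\ge1$. Hence, for $|z|\le\varepsilon$,

$$\ell(\hat\xi+z)+\ell(\hat\xi-z)\ge2M-z^T\Gamma z.$$

A centered normal vector with covariance $\Gamma^{-1}$ falls outside $\{|z|\le\varepsilon\}$ with probability at most $D/(v\varepsilon^3)\le D\varepsilon$. The arithmetic–geometric mean inequality therefore gives

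$$\int_AL\,d\xi'\ge(1-D\varepsilon)(2\pi)^{D/2}(\det\Gamma)^{-1/2}e^M,\qquad\det\Gamma\le v^D\bigl(J(\xi)^2+C\varepsilon\bigr). \tag{14}$$

For $\xi'\in A$ we have $f\le\lambda_{\xi'}/(nb)$, as (8) requires, and

$$\int\lambda_{\xi'}\frac f{1+f}\ge\int e^{-4D\varepsilon H}\lambda_\xi y_\xi\ge(1-C\varepsilon)v.$$

Since $s_{\theta'}\,d\mu'=\lambda_{\xi'}\,d\log\mu'$, it follows that $1/V\ge(1-C\varepsilon)\,\varpi v\int_AL\,d\xi'$. Combine this with (14). ∎

## Appendix B: Uniform Tail Bound for the Scan

*Proof of Theorem 5.* Cut $\mathbb R\times\Theta$ into a grid of boxes, with side $\delta$ in the first coordinate and sides in $[\delta/2,\delta]$ in the others. On each box, $v$ varies by a bounded factor. Subdivide each box into $O((1+v)^{D/2})$ *cells*, so that a cell with center $\xi$ lies in the cube defining $Y_\xi$. The value of $v$ for a cell will mean its value at the center.

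There are $O(|\Theta|)$ columns of boxes in the $\log\mu$ direction. Since $v/\mu$ is nondecreasing in $\mu$, the values of $v$ at successive box centers in a column grow by a factor of at least $e^\delta$. Summing geometric series over the cells gives, for $v_0\ge1$,

$$\sum_{v<v_0}\min(1,v^{1/(2p)})\le C|\Theta|v_0^{D/2},\qquad\sum_{v\ge v_0}v^{-D/2-1}\le C|\Theta|/v_0. \tag{15}$$

Call a cell *small* if $v<v_0$. Call any other cell *bad* if $U_\xi>v^{3/4}$ or $\ell(\xi)<v/8$, and *good* otherwise.

**Small cells.** By Lemma 2,

$$\mathbb E_0\sup_{\rm cell}|L-1|\le\mathbb E_0|L(\xi)-1|+\mathbb E_\xi Y_\xi\le C\min(1,v^{1/(2p)}).$$

Markov's inequality and (15) give, for $t\ge1$,

$$P_0(M\ge t,\ \hat\xi\text{ lies in a small cell})\le C|\Theta|v_0^{D/2}e^{-t}. \tag{16}$$

**Bad cells.** By Lemma 2, the cell with center $\xi$ is bad with $P_\xi$-probability at most $Cv^{-p/4}$. A change of measure and Cauchy–Schwarz give

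$$P_0\bigl(\sup\nolimits_{\rm cell}\ell\ge t,\ \text{bad}\bigr)\le e^{-t}\,\mathbb E_\xi[(1+Y_\xi)\mathbf 1_{\rm bad}]\le Ce^{-t}v^{-p/8}.$$

Since $p/8=D/2+1$, (15) yields

$$P_0(M\ge t,\ \hat\xi\text{ lies in a bad cell})\le C|\Theta|e^{-t}/v_0. \tag{17}$$

**Good cells.** Take $v_0=\varepsilon_0^{-4}$, and define $\bar\tau$ with $\nu$ uniform on $\Theta^+$, whose volume is at most $3^d|\Theta|$. If $\hat\xi$ lies in a good cell, then $v\le8\ell(\xi)\le8M$, and Lemma 3 applies with $\varepsilon=v^{-1/4}$. Since $J$ is bounded, $M\ge t\ge1$ implies

$$\bar\tau\le C|\Theta|M^{(d-1)/2}e^{-M}\le C'|\Theta|t^{(d-1)/2}e^{-t}.$$

By Theorem 2, the probability of this event is at most the last expression. Adding (16) and (17) completes the proof. ∎

## Appendix C: Large-Sample Behavior of the Pivot

*Proof of Theorem 4.* Constants may now depend on the model. Put $\alpha=\mu_n/n$, $\xi=(\log\mu_n,\theta_0)$, $W_\theta=s_\theta/b$ and $\kappa=\|W_{\theta_0}\|^2$, with the norm of $L^2(b)$. Then $v\sim n\alpha^2\kappa\to\infty$. The matrix $I(\xi)/v$ has a positive definite limit with determinant $J_0(\theta_0)^2$.

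**Localization.** Uniformly for bounded $z\ge0$,

$$\ell(z\mu_n,\theta)=z\alpha\Bigl(\sum_{x\in\eta}W_\theta(x)-n\Bigr)-\frac{z^2\alpha^2}2\sum_{x\in\eta}W_\theta(x)^2+O(\alpha^3|\eta|).$$

The two sums and their gradients have cumulants $O(n)$. By Morrey's inequality, the sums differ from their means by $O_P(\sqrt n)$, uniformly in $\theta$. Therefore

$$\frac{\ell(z\mu_n,\theta)}{n\alpha^2}\to\frac{\kappa-\|zW_\theta-W_{\theta_0}\|^2}2$$

in probability, uniformly in $\theta$ and bounded $z$.

The limit has its unique maximum at $(1,\theta_0)$. It is at most $-1$, for all $\theta$, at some large $z=z_1$. Since $\ell$ is concave in $z$ and vanishes at zero, $\ell\le-cvz$ for $z\ge z_1$, with probability tending to one. Hence $\hat\xi-\xi\to0$ and $2M/v\to1$ in probability. Moreover, for each fixed small $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with probability tending to one,

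$$\ell(z\mu_n,\theta)\le M-c_\varepsilon v(1+z)\quad\text{outside the cube }\mathcal C=\{\xi':|\xi'-\xi|\le\varepsilon\}. \tag{18}$$

**Upper bound.** By Lemma 2, $U_\xi=O_P(\sqrt v)$. Apply Lemma 3 with $\varepsilon\to0$ sufficiently slowly. It gives $\bar\tau\le V\le(1+o_P(1))G(M)$. Here $\|f\|_\infty=O(\alpha)$, so Theorem 3 also gives $\tau\le(1+o_P(1))G(M)$.

**Lower bound.** Fix $T>0$ and a small $\varepsilon>0$. With probability tending to one, $\nabla\ell(\hat\xi)=0$ and $-\nabla^2\ell\ge I(\xi)-C\varepsilon v\,\mathrm{Id}$ on $\mathcal C$. The contribution of $\mathcal C$ to $\Lambda(\eta)$ is then at most

$$e^{C\varepsilon+o_P(1)}\,\frac{\mu_ne^M}{\mathcal V}\left(\frac{2\pi}v\right)^{D/2}=\frac{e^{C\varepsilon+o_P(1)}}{\alpha\kappa\,G(M)}.$$

By (14), $\Lambda(\eta)$ is also at least a constant multiple of this quantity.

Adding $k\le T/\alpha$ events multiplies $L(z\mu_n,\theta)$ by a factor between 1 and $e^{CTz}$. By (18), the complement of $\mathcal C$ therefore contributes a fraction $o_P(1)$ of $\Lambda(\eta_k)$, uniformly in $k$ and in the added events. On $\mathcal C$, the factor is at most $\exp\{\alpha\sum_{j\le k}W_{\theta_0}(X_j)+C\varepsilon T\}$.

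Because the posterior stays concentrated on $\mathcal C$, each $W_{\theta_0}(X_j)$ has conditional mean at most $\kappa+C\varepsilon+o_P(1)$. By Doob's inequality, the centered partial sums are uniformly $O_P(\alpha^{-1/2})$. Thus, uniformly in $k\le T/\alpha$,

$$\Lambda(\eta_k)\le\frac{\exp\{k\alpha\kappa+C\varepsilon(1+T)+o_P(1)\}}{\alpha\kappa\,G(M)}.$$

Finally, $\alpha\kappa\sum_{k\le T/\alpha}E_ke^{-k\alpha\kappa}\to1-e^{-\kappa T}$ in probability. Letting $\varepsilon\to0$ and then $T\to\infty$ shows that $\tau\ge(1-o_P(1))G(M)$. The same lower bound holds for $\bar\tau$, and hence for $V$, because

$$\bar\tau\ge(1-\varepsilon)G(M)\,P\bigl(\tau\ge(1-\varepsilon)G(M)\mid\eta\bigr).\qquad∎$$

## Appendix D: Calculations for the Gaussian Peak

*Proof of Theorem 6.* For the lower bound, take $n=e^{-t-1}/(\sqrt{2\pi}\,\sigma)$. Any event $x$ gives $\ell(1,x/\sigma)\ge t$, so $P_0(M\ge t)\ge1-e^{-n}$. Let $t\to\infty$ fast enough that $n\to0$, and note that $n/G_\sigma(t)=2\sqrt\pi/e$.

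For the upper bound, fix $\varepsilon>0$ and let $\nu$ be uniform on $\Theta$, with density $\sigma$. By Theorem 5, the two end intervals of $\Theta$ of length $\sigma^{-1/2}$ contribute $O(\sigma^{-1/2}e^{-t})=o(G_\sigma)$. We may therefore assume that $\hat\theta$ lies outside them. We show that, apart from an event of probability $(\varepsilon+o(1))G_\sigma$ uniformly in $n$, the event $M\ge t$ implies

$$\bar\tau\le(1+\varepsilon)\frac{e^{-t}}{2\pi\sigma}=(1+\varepsilon)\sqrt2\,G_\sigma(t). \tag{19}$$

Theorem 2 then finishes the proof. We distinguish two cases, using a threshold $\beta=\beta(\varepsilon)$ chosen in the first.

**Sparse background, $n\sigma\le\beta$.** Put $y_i=y_{\hat\xi}(x_i)$. The likelihood equations are $\sum y_i=\hat\mu$ and $\sum y_i\,\partial_\theta\log s_{\hat\theta}(x_i)=0$. Concavity of the logarithm gives the usual EM lower bound,

$$\ell(\mu,\theta)\ge M+\sum_iy_i\log\frac{\mu s_\theta(x_i)}{\hat\mu s_{\hat\theta}(x_i)}-\mu+\hat\mu .$$

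Truncating a normal variable to an interval does not increase its variance, so $\partial_\theta^2\log s_\theta\ge-1$. Hence

$$L(\mu,\theta)\ge e^M(\mu/\hat\mu)^{\hat\mu}e^{\hat\mu-\mu}e^{-\hat\mu(\theta-\hat\theta)^2/2}\ge2\pi e^Mg_1(\mu)g_2(\theta).$$

Here $g_1$ is the gamma density with shape $\hat\mu+1$, and $g_2$ is the normal density with mean $\hat\theta$ and variance $1/\hat\mu$. The last step uses Stirling's bound $\Gamma(x+1)\ge\sqrt{2\pi x}\,(x/e)^x$.

If $\hat\mu<1/2$, then $M\le-\sum\log(1-y_i)\le-\log(1-\hat\mu)<1$. So $M\ge1$ forces $\hat\mu\ge1/2$.

In (8), take $A=\{\mu\ge1/R,\ |\theta-\hat\theta|\le R\}$ and $f=\inf_A\mu w_\theta$. For fixed $R$ and small $\sigma$, this set lies in the parameter space. Its $g_1g_2$-mass tends to one as $R\to\infty$, uniformly in $\hat\mu\ge1/2$. On the set $|x/\sigma-\hat\theta|\le2R$ we have $f\ge\phi(3R)/(Rn\sigma)$. The $s_\theta$-mass of that set tends to one as $R\to\infty$, uniformly on $A$. Choosing first $R$ large and then $\beta$ small gives $1/V\ge2\pi\sigma e^M/(1+\varepsilon)$, which implies (19).

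**Dense background, $n\sigma>\beta$.** Use the cells of Appendix B. The quantity $J(\xi)^2$ is the variance of $z$ under the density proportional to $s_\theta y_\xi$. Since $y_\xi$ decreases with $|z|$,

$$J(\xi)^2\le\int z^2s_\theta\,dx\le1 .$$

The last inequality follows by integration by parts, because the range of $z$ contains zero. For $v_0=v_0(\varepsilon)$ large enough, Lemma 3 gives (19) on good cells, and (17) bounds the contribution of bad cells by $\varepsilon G_\sigma$.

It remains to treat small cells, and constants may now depend on $\varepsilon$. Restricting the integral for $v$ to $|z|\le1$ gives $v\ge c\mu^2/(n\sigma+\mu)$. Since $n\sigma>\beta$, every point of a small cell therefore has $\mu\le\mu_1:=C\sqrt{n\sigma}$. At such a point,

$$\ell(\mu,\theta)\le\max\{0,S(\theta)\},\qquad S(\theta)=\mu_1\Bigl(\sum_{x\in\eta}w_\theta(x)-1\Bigr).$$

Under $P_0$, both $S$ and $S'$ are centered Poisson sums whose summands and variances are bounded uniformly in $n$, $\sigma$ and $\theta$. Hence $\mathbb E_0e^{4S}$ and $\mathbb E_0S'^2$ are bounded. Since

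$$\sup_\Theta e^{2S}\le\int_\Theta(1+2|S'|)e^{2S}\,d\theta,$$

Cauchy–Schwarz and Markov's inequality give $P_0(\sup S\ge t)\le Ce^{-2t}/\sigma=o(G_\sigma)$. ∎
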